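# Saddle Points and Finite-Memory Controllers in Wasserstein Distributionally Robust Control of Partially Observable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partially observable distributionally robust control, the controller sees neither the state nor the distributions selected by the adversary. We study the average-cost linear-quadratic problem of Hakobyan and Yang without relaxing its Wasserstein constraints or restricting its policies. The nominal distribution is arbitrary with finite variance, the radius is any positive number, the sensor noise is nondegenerate Gaussian, and the standard stabilizability, detectability and observability conditions hold.

Suppose in addition that the system matrix has no eigenvalue on the unit circle, the output matrix is nonzero, and the initial state has a Gaussian component in the unstable directions. We prove that the game has a saddle point, formed by a deterministic controller and a randomized adversary. Moreover, an $\varepsilon$-optimal time-invariant controller consists of a linear observer, the ordinary LQR gain, and a function of the last $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ residuals. If the adversary also sees the state, the three additional conditions are unnecessary, $O(1/\varepsilon)$ residuals suffice, and one controller is optimal up to an additive constant at every horizon. The nonlinear part of the controller solves one finite-horizon convex problem, which remains infinite-dimensional.

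## 1 Introduction

Feedback controllers are usually designed from an approximate model of the disturbances and operated with sensors that reveal only part of the state. Distributionally robust control (DRC) addresses the first difficulty by minimizing the worst expected cost over a set of distributions. Wasserstein balls are a popular choice because they can be centered at an empirical distribution and calibrated from data [2, 3].

Hakobyan and Yang [1] formulated the Wasserstein DRC problem with both difficulties present. At each stage, an adversary observes the input-output history and selects a disturbance distribution from a ball. To obtain a Riccati solution, they replace the constraint with a penalty and the Wasserstein distance with the Gelbrich bound. This leaves the basic questions about the original problem unanswered. Does it have a value and an optimal controller? Can a controller with finite memory approach the optimum, and how much memory does it need?

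Later work treats different games. Affine policies are optimal for Gaussian or elliptical nominal distributions when the noise terms are orthogonal across time [4], or when one ball constrains the whole trajectory [5]. Other methods optimize over linear controllers [6, 7] or fix the dimension of the players' strategies [8].

General theory does not settle these questions either. Partially observed zero-sum games need not have a long-run value [9], and even for one player its approximation is undecidable [10]. The closest positive results show that finite games have a uniform value when the better informed player controls the transitions [11, 12], without a rate. Quantitative results assume ergodicity [13] or filter stability [14]. Our problem has unbounded states and costs and a possibly unstable plant. Its nominal distribution may have finite support, so no mixing condition is available.

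We answer the three questions by reducing the exact problem to a convex problem with a finite horizon $k$ and value $U_k$. Under the standard conditions in Assumption 1, our results are as follows.

- For the information pattern of [1], under the additional conditions in Assumption 2, a saddle point exists. Its value $\rho$ satisfies $0\le U_k/k-\rho\le c\,k^{-c'/\log\log k}$ (Theorem 1).
- If the adversary also observes the state, Assumption 2 is not needed and the error is $O(1/k)$. One controller then has worst-case cost $T\rho+O(1)$ at every horizon $T$ (Theorem 2).
- In both cases, a time-invariant controller with a window of $k$ residuals guarantees the cost $U_k/k$ and keeps the state bounded in mean square. The ambiguity enters only through its estimator.

The main step is to show that the adversary can *regenerate* the game. A Wasserstein ball allows arbitrary disturbances with small probability, and the adversary can use them to produce any hidden initial condition. This is in the spirit of the splitting method for Markov chains [15]. An adversary that sees only outputs must also learn whether its attempt has succeeded, without disclosing the new state. We achieve this by letting it signal to itself through the plant, a use of control that goes back to Witsenhausen [16].

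Section 2 formulates the problem, and Section 3 presents its solution. Section 4 gives performance and stability guarantees. Section 5 shows that the adversary's randomization is necessary. The proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $|x|_P^2=x^\top Px$ and $r_{s:t}=(r_s,\dots,r_t)$. A matrix is *stable* if its spectral radius is less than one. The letters $c,c'$ denote positive constants that may change from line to line. They depend on the problem data, but not on horizons or policies.

### 2.2 Problem Setup

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$

with $x_t\in\mathbb R^n$. Each $v_t\sim\mathcal N(0,M)$ is independent of $x_t$ and of everything that precedes it. A controller $\pi$ selects $u_t$ as a Borel function of $I_t=(y_{0:t},u_{0:t-1})$. Given the entire past, $w_t$ has a distribution $\mathbb P_t$ selected by the adversary's policy $\gamma$. The costs are

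$$J_T(\pi,\gamma)=\mathbb E\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad J_\infty(\pi,\gamma)=\limsup_{T\to\infty}\frac{J_T(\pi,\gamma)}T .$$

We consider two information patterns.

- **(O)** $\mathbb P_t=\gamma_t(I_t)$. This is the pattern of [1].
- **(S)** $\mathbb P_t=\gamma_t(I_t,x_{0:t})$.

These policies are called *pure*. A *mixed* policy may also depend on an independent random seed that the controller does not see. In either pattern, the problem is

$$\rho:=\inf_\pi\ \sup_{\gamma\ \text{pure}}J_\infty(\pi,\gamma).\tag{1}$$

### 2.3 Wasserstein Ambiguity Set

Every $\mathbb P_t$ must belong to $\mathcal D=\{\mathbb P: W_2(\mathbb P,\mathbb Q)\le\theta\}$, where $\mathbb Q$ is the nominal distribution.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $(A,Q^{1/2})$ is observable. Moreover, $R\succ0$, $M\succ0$, $\theta>0$, and both $x_0$ and $\mathbb Q$ have finite second moments.

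The next assumption is imposed only in pattern (O). Let $E_u$ be the unstable invariant subspace of $A$.

**Assumption 2.** The matrix $C$ is nonzero, and $A$ has no eigenvalue of modulus one. Moreover, $x_0=x_0'+g_0$, where $g_0$ is a nondegenerate Gaussian vector on $E_u$ that is independent of $x_0'$.

The last condition is vacuous for stable $A$, and it holds for every nondegenerate Gaussian $x_0$.

The distributions in $\mathcal D$ have uniformly bounded second moments. The set is closed under mixtures because $W_2^2(\cdot,\mathbb Q)$ is convex. Fix a distribution $\mathbb Q'$ with bounded support and $W_2(\mathbb Q',\mathbb Q)\le\theta/2$. Moving only a fraction $\delta$ of the mass of $\mathbb Q'$ shows that, for some $c_1\in(0,1]$,

$$(1-\delta)\mathbb Q'+\delta\mu\in\mathcal D\quad\text{whenever}\quad\delta\Big(1+\int|w|^2\,d\mu\Big)\le c_1.\tag{2}$$

## 3 Finite-Memory Approximation and Solution

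Throughout this section, Assumption 1 is in force, together with Assumption 2 in pattern (O).

### 3.1 Reduction to an Estimation Problem

Let $P\succ0$ be the stabilizing solution of the ordinary LQR Riccati equation, and set

$$\bar R=R+B^\top PB,\qquad F=-\bar R^{-1}B^\top P,\qquad K=FA,\qquad G=P^{-1}(A+BK)^\top P.$$

The matrix $G$ is stable, so $s_t:=\sum_{j\ge0}G^jw_{t+j}$ has uniformly bounded second moments.

We next choose an observer gain $\Lambda$ and a matrix $X$. In pattern (S), let $X=0$ and take any $\Lambda$ that makes $A_e:=A-\Lambda C$ stable. In pattern (O), let the columns of $V$ be a basis of $E_u$, with $AV=VA_u$, and set

$$\Omega=\sum_{j\ge1}(CVA_u^{-j})^\top M^{-1}(CVA_u^{-j}),\qquad X=V\Omega^{-1}V^\top,\qquad\Lambda=AXC^\top(CXC^\top+M)^{-1}.$$

Detectability gives $\Omega\succ0$. These are the stationary covariance and gain of the Kalman predictor without process noise. The matrix $A_e=A-\Lambda C$ acts on $E_u$ as $\Omega^{-1}A_u^{-\top}\Omega$ and on $\mathbb R^n/E_u$ as $A$, so it is again stable.

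Define the observer and its residual by

$$o_0=0,\qquad r_t=y_t-Co_t,\qquad o_{t+1}=Ao_t+Bu_t+\Lambda r_t.$$

The error $e_t=x_t-o_t$ satisfies

$$e_{t+1}=A_ee_t+w_t-\Lambda v_t,\qquad r_t=Ce_t+v_t.\tag{3}$$

Every controller can be written as $u_t=Ko_t+a_t(r_{0:t})$.

A *residual policy* is an adversary's policy that depends on the history through $r_{0:t}$ in pattern (O), or through $(e_{0:t},r_{0:t})$ in pattern (S). Such a policy is admissible, and under it the law of $(e,r,w)$ does not depend on the controller. For a fixed controller, every policy of the adversary produces the same closed loop as some residual policy. Hence it suffices to consider residual policies.

The next lemma is a form of the known decomposition of the cost around the noncausal optimal controller [17].

**Lemma 1.** *There is a matrix $H\succeq0$ such that, with*

$$z_t=Ke_t+Fs_t,\qquad\ell_t=|a_t-z_t|_{\bar R}^2+|s_t|_H^2,$$

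*every pair of policies satisfies*

$$J_T\le\sum_{t<T}\mathbb E\ell_t+c,\qquad J_\infty\ge\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\ell_t .$$

See Appendix A.1 for the proof.

### 3.2 Finite-Horizon Problem

A *block model* $\sigma$ describes a copy of (3) in which the adversary also selects the initial condition. It consists of

- a random seed $\omega$ and a vector $m=m(\omega)$ with $\mathbb E|m|^2\le c_0$;
- the initial error $e_0=m+g$, where $g\sim\mathcal N(0,X)$ is independent of $\omega$;
- a residual policy that may depend on $\omega$.

Here $c_0$ is a fixed, sufficiently large constant, specified in Appendix A.3. For causal Borel maps $a=(a_0,\dots,a_{k-1})$, let

$$U_k:=\inf_a\ \sup_\sigma\ \sum_{t<k}\mathbb E_\sigma\ell_t,\qquad\Phi_k(\sigma):=\inf_a\sum_{t<k}\mathbb E_\sigma\ell_t.\tag{4}$$

The first problem is convex in $a$. The choice $a=0$ shows that $U_k\le ck$.

**Proposition 1.** *We have $U_k=\sup_\sigma\Phi_k(\sigma)$. The infimum defining $U_k$ is attained by a map $a^k$ that is unique up to Lebesgue null sets. There is a weak limit $\bar\sigma$ of block models such that*

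$$a^k_t(r_{0:t})=K\,\mathbb E_{\bar\sigma}[e_t\mid r_{0:t}]+F\,\mathbb E_{\bar\sigma}[s_t\mid r_{0:t}],\qquad t<k.$$

The proof is given in Appendix A.2. Thus a separation principle holds for (4). The control applies the ordinary LQR gains to Bayes estimates of the state and of the future disturbances. As in minimax filtering [18], robustness comes entirely from the model used by the estimator.

### 3.3 From Finite-Horizon to Infinite-Horizon Problems

We first observe that the controller can restart at any time.

**Lemma 2.** *There are numbers $\eta_\tau\to0$, equal to zero in pattern (S), with the following property. If $a_{\tau+j}=a^k_j(r_{\tau:\tau+j})$ for $j<k$, then every mixed residual policy gives*

$$\sum_{t=\tau}^{\tau+k-1}\mathbb E\ell_t\le(1+\eta_\tau)U_k .$$

The difficulty is the converse. A block model starts with a hidden initial condition of the adversary's choice, which the adversary does not have in the actual game. Approximate reproduction of this condition is not automatically enough. Information leaked at the start may help the controller for the whole block.

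**Proposition 2.** *In pattern (S), for all $\tau\ge0$ and $k\ge1$, any residual policy on $[0,\tau)$ can be extended to $[\tau,\tau+k)$ so that*

$$\sum_{t=\tau}^{\tau+k-1}\mathbb E\ell_t\ge U_k-c$$

*for every controller and every further continuation. If the given policy is pure, so is the extension.*

**Proposition 3.** *In pattern (O), there are $c'>0$, a time $\tau_0$ and a pure policy on $[0,\tau_0)$ with the following property. Let $k$ be sufficiently large, $\tau\ge\tau_0$, and*

$$\varepsilon_k:=k^{-c'/\log\log k},\qquad\mathcal I:=[\tau,\tau+k+\lceil\sqrt k\rceil).$$

*Any continuation of that policy by a mixed residual policy up to time $\tau$ has a mixed extension to $\mathcal I$ such that*

$$\sum_{t\in\mathcal I}\mathbb E\ell_t\ge U_k-ck\varepsilon_k$$

*for every controller and every further continuation. If the policy before $\tau$ is pure and the controller is fixed, the extension can be chosen pure.*

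These three results are proved in Appendices A.3–A.5.

Averaging over the restart times gives the time-invariant controller

$$\pi^k:\qquad u_t=Ko_t+\frac1k\sum_{j=0}^{k-1}a^k_j(r_{t-j:t}),\tag{5}$$

where terms with $j>t$ are omitted during start-up.

**Theorem 1.** *Consider pattern (O) under Assumptions 1 and 2.*

1. *For all $k\ge16$,*
$$\rho\le\sup_{\gamma\ \text{mixed}}J_\infty(\pi^k,\gamma)\le\frac{U_k}k\le\rho+c\,k^{-c'/\log\log k}.$$
2. *There are a controller $\pi^*$ and a mixed policy $\gamma^*$ such that*
$$J_\infty(\pi^*,\gamma)\le\rho\le J_\infty(\pi,\gamma^*)$$
*for all controllers $\pi$ and all mixed policies $\gamma$.*
3. *The value $\rho$ is the same for all initial distributions that satisfy the assumptions.*

**Theorem 2.** *Consider pattern (S) under Assumption 1 alone. The conclusions of Theorem 1 hold with the error term $c/k$ and with a pure $\gamma^*$. Moreover, $\pi^*$ can be chosen so that, for every $T$,*

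$$T\rho-c\le\inf_\pi\sup_\gamma J_T(\pi,\gamma)\le\sup_\gamma J_T(\pi^*,\gamma)\le T\rho+c.\tag{6}$$

Both theorems are proved in Appendix A.6.

### 3.4 Design Procedure

The results suggest the following procedure.

1. Compute $K$, $F$, $\Lambda$ and $X$. None of them depends on $\mathbb Q$ or $\theta$.
2. Choose a window $k$ and solve the convex problem (4).
3. Run the observer, store the last $k$ residuals, and apply (5).

Accuracy $\varepsilon$ requires at most $k=(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ in Theorem 1 and $k=O(1/\varepsilon)$ in Theorem 2. Problem (4) is an optimization over functions, and we make no claim about the time needed to solve it.

## 4 Performance Guarantees and Stability

The controller (5) uses only the measured outputs, and its guarantees hold for the entire ambiguity set.

**Corollary 1.** *Under the assumptions of Theorem 1 or Theorem 2, the following statements hold.*

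1. *The state under $\pi^k$ satisfies $\sup_\gamma\sup_t\mathbb E|x_t|^2<\infty$.*
2. *Suppose that $\mathbb Q$ is built from data and that $W_2(\mathbb P,\mathbb Q)\le\theta$ with probability at least $1-\beta$. Then, with at least this probability, the average cost of $\pi^k$ under new i.i.d. disturbances with law $\mathbb P$ is at most $U_k/k$.*

The proof is in Appendix A.7. Suitable radii for empirical distributions follow from [19]. By the theorems, no controller can guarantee less than $\lim_kU_k/k$ against all admissible policies.

## 5 Example

The adversary's randomization in Theorem 1 cannot be removed. Let $0<\alpha<1$, and consider

$$x^1_{t+1}=\alpha x^1_t+u_t+w^1_t,\qquad x^2_{t+1}=w^2_t,\qquad y_t=x^2_t+v_t,$$

with $Q=I$, $R=M=1$, $x_0=0$, and $\mathbb Q$ the point mass at zero.

Suppose that the adversary draws one fair sign and applies $w_t\equiv(\pm\theta,0)$. The outputs are independent of the sign, so every controller pays at least $\theta^2/(1-\alpha)^2$. By Minkowski's inequality, $u\equiv0$ never pays more against any policy. Hence $\rho=\theta^2/(1-\alpha)^2$.

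Against a known pure policy, the controller can instead take $u_t=-\mathbb E[w^1_t\mid I_t]$. Then $x^1$ is driven by martingale differences, which gives

$$\sup_{\gamma\ \text{pure}}\ \inf_\pi J_\infty(\pi,\gamma)\le\frac{\theta^2}{1-\alpha^2}=\frac{1-\alpha}{1+\alpha}\,\rho.$$

A filter that is told the selected distributions, as in the recursion of [1], can therefore understate the minimax cost by an arbitrarily large factor.

## 6 Conclusions

We have shown that the exact Wasserstein DRC problem with partial observations has a saddle point and time-invariant finite-memory approximations with explicit error rates. This holds for every nominal distribution with finite variance and every positive radius. It requires Assumption 1 and, if the adversary sees only inputs and outputs, Assumption 2.

Three questions remain open. Theorem 1 does not cover eigenvalues on the unit circle, which occur in the power system example of [1], although Theorem 2 does. We do not know whether the rate in Theorem 1 is sharp. Finally, the complexity of (4) remains to be determined.

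## Appendix A: Proofs

Fix $\kappa\in[1/2,1)$ such that $\|A_e^j\|+\|G^j\|\le c\kappa^j$. The second moments of $e_t$, $r_t$, $s_t$ and $z_t$ are bounded uniformly over times, policies and block models.

For a residual policy, let $\varphi_t$ be the minimum of $\mathbb E\ell_t$ over $a_t$. It is attained at $\mathbb E[z_t\mid r_{0:t}]$, and $0\le\varphi_t\le c$. In particular, $\Phi_k(\sigma)=\sum_{t<k}\varphi_t(\sigma)$.

We will also use the following **truncation principle**. For an interval $\mathcal I=[\tau,\tau')$, define $\ell_t^\circ$ by deleting all disturbances at times $\ge\tau'$ from $s_t$. The deleted part has $L^2$ norm at most $c\kappa^{\tau'-t}$. Minkowski's inequality gives

$$\Big|\Big(\sum_{\mathcal I}\mathbb E\ell_t\Big)^{1/2}-\Big(\sum_{\mathcal I}\mathbb E\ell^\circ_t\Big)^{1/2}\Big|\le c,\tag{7}$$

unless both sums are infinite. The same bound holds with each term minimized over $a_t$. The truncated sum does not depend on the adversary's behavior from time $\tau'$ on.

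### A.1 Proof of Lemma 1

Put $\tilde P=P-PB\bar R^{-1}B^\top P$. Then $P=Q+A^\top\tilde PA$ and $A^\top\tilde P=PG$. Completing the square in $u$ and then in $x$ gives

$$x^\top Qx+u^\top Ru+|Ax+Bu+s|_P^2=|u-Kx-Fs|_{\bar R}^2+|x+Gs|_P^2+|s|_H^2,$$

where $H=\tilde P-G^\top PG$. The left side is nonnegative, so $H\succeq0$.

Let $\psi_t=|x_t+Gs_t|_P^2$. Since $s_t=w_t+Gs_{t+1}$, summing the identity yields

$$J_T+\mathbb E\psi_T=\mathbb E\psi_0+\sum_{t<T}\mathbb E\ell_t.\tag{8}$$

This proves the first claim.

By observability, $x_T$ is a linear function of $(Q^{1/2}x_t,u_t,w_t)$ for $T\le t<T+n$. Hence, for some $c_2\ge1$ and whenever $J_{T+n}<\infty$,

$$\mathbb E\psi_T\le c_2(1+J_{T+n}-J_T).\tag{9}$$

If $J_\infty<\infty$, the right side is bounded along a subsequence. The second claim then follows from (8). ∎

### A.2 Proof of Proposition 1

Under every block model, the conditional density of $r_t$ given $r_{0:t-1}$ is a mixture of translates of the density of $\mathcal N(0,M)$. Thus $r_{0:t}$ has an everywhere positive density, bounded uniformly in $\sigma$.

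Write $\mathcal J(a,\sigma)=\sum_{t<k}\mathbb E_\sigma\ell_t$ and $\Phi^*=\sup_\sigma\Phi_k(\sigma)$. Clearly $\Phi^*\le U_k$. Fix a model $\sigma_0$, and consider the following sets of causal maps, for all $\sigma$ and $\epsilon>0$:

$$\{a\in L^2(\sigma_0):\mathcal J(a,\sigma)\le\Phi^*+\epsilon\}.$$

They are convex. They are closed by Fatou's lemma, since all residual laws have the same null sets. For $\sigma=\sigma_0$ they are bounded, hence weakly compact.

For finitely many real convex functions on a convex set, the infimum of their maximum equals the largest infimum of a convex combination. Apply this fact to $\mathcal J(\cdot,\sigma_0),\dots,\mathcal J(\cdot,\sigma_j)$ on the bounded causal maps. Mixtures of block models are block models, and bounded maps are dense in each $L^2$ space. Therefore $\inf_a\max_i\mathcal J(a,\sigma_i)\le\Phi^*$.

The sets above thus have the finite intersection property, and so they have a common point $a^k$. It satisfies $\sup_\sigma\mathcal J(a^k,\sigma)\le\Phi^*$, which proves duality and attainment.

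Now choose $\sigma_j$ with $\Phi_k(\sigma_j)\to U_k$. By tightness, we may assume that the laws of $(e_t,s_t,r_t)_{t<k}$ converge weakly to some $\bar\sigma$. For any minimizer $a^k$,

$$\sum_{t<k}\mathbb E_{\sigma_j}\big|a^k_t-\mathbb E_{\sigma_j}[z_t\mid r_{0:t}]\big|_{\bar R}^2=\mathcal J(a^k,\sigma_j)-\Phi_k(\sigma_j)\to0.$$

Hence $\mathbb E_{\sigma_j}[(a_t^k-z_t)f(r_{0:t})]\to0$ for every bounded continuous $f$.

Both $a_t^k$ and $z_t$ have second moments bounded in $j$, so they are uniformly integrable. The uniform density bound and Lusin's theorem extend weak convergence to bounded Borel functions of the residuals. Passing to the limit gives $a_t^k=\mathbb E_{\bar\sigma}[z_t\mid r_{0:t}]$.

Under $\bar\sigma$, the vector $r_t-Ce_t$ is still $\mathcal N(0,M)$ and independent of $(e_t,r_{0:t-1})$. The residual density is therefore positive, which proves uniqueness. ∎

### A.3 Proof of Lemma 2

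In pattern (S), let $c_0$ bound $\mathbb E|e_t|^2$ over all times and policies of the actual game. The process shifted by $\tau$ is then a block model, whose seed contains the past. The claim follows from (4).

In pattern (O), let $\omega$ consist of the adversary's seed, $x_0'$, $r_{0:\tau-1}$ and $w_{0:\tau-1}$. The disturbance laws depend only on the seed and the residuals. Conditioning on $\omega$ is therefore a linear Gaussian estimation problem with known inputs. It gives $e_\tau\mid\omega\sim\mathcal N(m_\tau,X_\tau)$, where

$$X_\tau=V\Omega_\tau^{-1}V^\top,\qquad\Omega_{\tau+1}=A_u^{-\top}\big(\Omega_\tau+V^\top C^\top M^{-1}CV\big)A_u^{-1},\qquad\Omega_0\succ0.$$

Since $\Omega_\tau\to\Omega$, there are $\alpha_\tau\ge1$ with $\alpha_\tau\to1$ and $\alpha_\tau^{-1}X\preceq X_\tau\preceq\alpha_\tau X$. Comparing densities on $E_u$ gives the inequality of measures

$$\mathcal N(0,X_\tau)\le\alpha_\tau^n\,\mathcal N(0,\alpha_\tau X).$$

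The law of the shifted process is thus at most $\alpha_\tau^n$ times that of a block model. In this model, $m$ is the sum of $m_\tau$ and an independent $\mathcal N(0,(\alpha_\tau-1)X)$ vector. We choose $c_0$ to bound $\mathbb E|e_\tau|^2+(\alpha_\tau-1)\operatorname{tr}X$ over all times and policies. Since $\ell_t\ge0$, the claim holds with $\eta_\tau=\alpha_\tau^n-1$. ∎

### A.4 Proof of Proposition 2

Choose $\sigma$ with $\Phi_k(\sigma)\ge U_k-1$. The adversary knows $b_t:=A_ee_t-\Lambda v_t$, and $e_{t+1}=b_t+w_t$. Starting at time $\tau$, it tosses coins with success probabilities

$$\delta_t=\frac{c_1}{1+2c_0+2|b_t|^2}.$$

After a failure, it draws $w_t\sim\mathbb Q'$. At the first success, it draws a fresh seed $\omega$ of $\sigma$, applies $w_t=m(\omega)-b_t$, and follows $\sigma$ from time $\zeta:=t+1$ on.

These disturbance laws are admissible by (2). Since $\mathcal D$ is closed under mixtures, the conditional law of $w_t$ given only $(e_{0:t},r_{0:t})$ also lies in $\mathcal D$. A pure policy therefore generates the same process.

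We claim that $\bar n:=\mathbb E\min(\zeta-\tau,k)$ is bounded. Let $\chi_t=\mathbf 1\{t<\zeta\}$. On the event $t+1<\zeta$,

$$b_{t+1}=A_eb_t+A_ew_t'-\Lambda v_{t+1},$$

where $w_t'\sim\mathbb Q'$ and $v_{t+1}$ are independent of $\chi_t$. Use a norm in which $A_e$ is a contraction with factor $\kappa'<1$. Then

$$\|\chi_{t+1}b_{t+1}\|_{L^2}\le\kappa'\|\chi_tb_t\|_{L^2}+c(\mathbb E\chi_t)^{1/2}.$$

Summing squares over $\tau\le t<\tau+k$ gives $\sum\mathbb E[\chi_t|b_t|^2]\le c(1+\bar n)$. There is at most one first success, so $\sum\mathbb E[\chi_t\delta_t]\le1$. By the Cauchy–Schwarz inequality,

$$\bar n^2\le\sum\mathbb E[\chi_t\delta_t]\ \sum\mathbb E[\chi_t/\delta_t]\le c(1+\bar n).$$

This proves the claim.

Given $\zeta$ and the earlier residuals, the process from time $\zeta$ on is an exact copy of $\sigma$. Consequently,

$$\sum_{t=\tau}^{\tau+k-1}\varphi_t\ge\mathbb E\sum_{i<k-(\zeta-\tau)}\varphi_i(\sigma)\ge\Phi_k(\sigma)-c\bar n\ge U_k-c.$$

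Changing the policy from time $\tau+k$ on changes $s_t$ by at most $c\kappa^{\tau+k-t}$ in $L^2$. The quantity $\sqrt{\varphi_t}$ is bounded and Lipschitz in $s_t\in L^2$, so the sum changes by at most $c$. Finally, $\mathbb E\ell_t\ge\varphi_t$ for every controller. ∎

### A.5 Proof of Proposition 3

Choose a block model $\sigma$ with $\Phi_k(\sigma)\ge U_k-1$. Denote its seed by $\omega$ and its disturbance laws by $\gamma_i(\omega,r_{0:i})$. Let $h$ be a large integer, and put $\varepsilon=\kappa^{h/3}$.

**Step 1: A stable model with white sensor noise.** Suppose that $e_0=m_0+g$, where $g\sim\mathcal N(0,X)$ is independent of $m_0$ and of the players' earlier information. Define

$$m_{t+1}=A_em_t+w_t,\qquad d_t=e_t-m_t,\qquad\nu_t=Cd_t+v_t.$$

Then $d_t$ is the error of the stationary Kalman predictor. Its innovations $\nu_t$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma=CXC^\top+M$.

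The sequence $d_t$ lies in $E_u$, is bounded in $L^2$, and satisfies $d_{t+1}=Ad_t-\Lambda\nu_t$. Solving this recursion backward, with $A$ inverted on $E_u$, we obtain

$$r_t=Cm_t+\nu_t,\qquad z_t=Km_t+K\sum_{j\ge0}A^{-j-1}\Lambda\nu_{t+j}+Fs_t.\tag{10}$$

Every block model has this form. The actual game can be brought into it as follows. Put $\eta=\theta^2/(4n)$, and choose $\tau_0\ge1$ with $X_{\tau_0}+\eta I\succeq X$. Use $\mathbb Q'$ before time $\tau_0-1$, and use $\mathbb Q'*\mathcal N(0,\eta I)\in\mathcal D$ at that time.

Condition on $x_0'$, the earlier residuals and the $\mathbb Q'$ components of the disturbances. Then $e_{\tau_0}$ is Gaussian with covariance $X_{\tau_0}+\eta I$, so an independent $\mathcal N(0,X)$ term can be split off. Thus (10) holds from time $\tau_0$ on. In the rest of the proof, the *history* refers to $m$, $r$, $w$ and the adversary's past draws. Future innovations are independent of it.

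**Step 2: Tolerance to a small initial error.** Let $\mathbf P_\xi$ be the law of $(\omega,r,w)$ when the policy of $\sigma$ is used in (10), but $m_0=m(\omega)+\xi$. The disturbance laws cancel in the likelihood ratio, so

$$\frac{d\mathbf P_\xi}{d\mathbf P_0}=\exp\sum_{t\ge0}\Big(\nu_t^\top\Sigma^{-1}CA_e^t\xi-\tfrac12|CA_e^t\xi|^2_{\Sigma^{-1}}\Big).$$

Here $\nu_t$ is computed with $m_0=m(\omega)$. Since $\cosh\ge1$,

$$\tfrac12(\mathbf P_\xi+\mathbf P_{-\xi})\ge e^{-c|\xi|^2}\mathbf P_0.$$

Now let $\xi=\Delta+\xi'$, where $|\Delta|\le\varepsilon^2$ is fixed and $\xi'$ is uniform on the ball of radius $\varepsilon$. The law of $\xi$ dominates $(1-\varepsilon)^n$ times the uniform law on the centered ball of radius $\varepsilon-\varepsilon^2$. By symmetry of this ball,

$$\mathbb E_\xi\,\mathbf P_\xi\ge(1-c\varepsilon)\,\mathbf P_0.\tag{11}$$

For fixed $(\omega,r,w)$, introducing $\xi$ changes $m_t$ by $A_e^t\xi$ and $\nu_t$ by $-CA_e^t\xi$. By (10), it changes $z_t$ by at most $c\kappa^t\varepsilon$. Combine (11) with the inequality $|x-y|^2\ge(1-\varepsilon)|x|^2-|y|^2/\varepsilon$. For every causal $a$, the perturbed model then satisfies

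$$\sum_{t<k}\mathbb E\ell_t\ge(1-c\varepsilon)\Phi_k(\sigma)-c\varepsilon.\tag{12}$$

**Step 3: The regeneration policy.** Since $C\ne0$, there are vectors $f,q$ with $q^\top Cf=1$. From time $\tau$, the adversary plays at most $L$ rounds of length $h^2+h+1$, with $L$ chosen in Step 4. It stops at the first *acceptance*. Whenever no other law is specified, it uses $\mathbb Q'$. A round has three phases.

*(a) Waiting.* The adversary uses $\mathbb Q'$ for $h^2$ steps. Let $t_0$ be the following time, and put $t_1=t_0+h$. Define the deterministic sequence $p_t$ and the readings $\varrho_t$ by

$$p_{t_0}=0,\qquad p_{t+1}=A_ep_t+hf,\qquad\varrho_t=q^\top(r_{t+1}-CA_ep_t).$$

*(b) Markers.* At each time $t_0\le t<t_1$, the disturbance equals $hf$ with probability $\delta=c_3/h^2$ and is drawn from $\mathbb Q'$ otherwise. The adversary does not see which case occurs. It abandons the round unless $\varrho_t\ge h/2$.

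*(c) Final move.* If all $h$ tests pass, the adversary privately draws a fair sign $\varsigma$ and a seed $\omega$. The seed is drawn from its law under $\sigma$, reweighted by

$$\frac{1+|m(\omega)|^2}Z,\qquad Z=1+\mathbb E_\sigma|m|^2\le1+c_0.$$

With probability $\delta/(1+|m(\omega)|^2)$, the disturbance is the *jump*

$$w_{t_1}=m(\omega)+\varsigma hf+\xi',$$

with $\xi'$ as in Step 2. Otherwise it is drawn from $\mathbb Q'$. The adversary accepts if $\varsigma\varrho_{t_1}\ge h$. After acceptance it uses the laws $\gamma_i(\omega,\tilde r_{0:i})$, where

$$\tilde r_i=r_{t_1+1+i}-CA_e^i(A_ep_{t_1}+\varsigma hf).$$

For a small constant $c_3$, condition (2) shows that all these laws lie in $\mathcal D$ for every value of $(\omega,\varsigma)$. The reweighting has two consequences. The jump has overall probability $\delta/Z$. Conditional on the jump, $\omega$ has exactly its law under $\sigma$.

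**Step 4: Probability of success.** The support of $\mathbb Q'$ is bounded. Hence $m_{t_0}$ is the sum of a bounded vector and a vector of $L^2$ norm at most $c\kappa^{h^2}$.

Call a round *quiet* if $|m_{t_0}|\le c_4$ and $|q^\top\nu_{t+1}|\le h/4$ for all $t_0\le t\le t_1$. For a suitable constant $c_4$, Chebyshev's inequality and the Gaussian tail bound give

$$\Pr(\text{round }j\text{ is played and is not quiet})\le e^{-ch^2}.\tag{13}$$

If all earlier markers of the round have occurred, then

$$\varrho_t=q^\top Cw_t+q^\top CA_e^{t+1-t_0}m_{t_0}+q^\top\nu_{t+1}.$$

For large $h$, induction shows that in a quiet round each test passes exactly when its marker has occurred. In such a round, acceptance is also impossible without the jump.

Let $E_j$ be the event that round $j$ is played, $|m_{t_0}|\le c_4$, all its markers occur, and all its marker tests pass. This event is determined by the history before the final move. Let $S_j\subset E_j$ be the event that the jump also occurs and is accepted.

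Condition on a history in $E_j$ and on the jump. Then

$$m_{t_1+1}=(A_ep_{t_1}+\varsigma hf)+m(\omega)+\Delta+\xi',\qquad\Delta=A_e^{h+1}m_{t_0},\tag{14}$$

and $|\Delta|\le c\kappa^h\le\varepsilon^2$. The residual $\tilde r_0$ is independent of $\varsigma$, and acceptance is equivalent to $\varsigma q^\top\tilde r_0\ge0$. Almost surely, exactly one of the two signs is accepted. Therefore

$$\Pr(S_j)=\frac\delta{2Z}\Pr(E_j).$$

Let $b_j$ be the probability of no acceptance in the first $j$ rounds. By (13), $\Pr(E_j)\ge\delta^hb_{j-1}-e^{-ch^2}$. With $p=\delta^{h+1}/(2Z)$, it follows that

$$b_j\le(1-p)b_{j-1}+e^{-ch^2}.$$

Take $L=\lceil h/p\rceil\le e^{ch\log h}$. The events $S_j$ are disjoint, and an acceptance in a quiet round $j$ implies $S_j$. Thus, for large $h$,

$$\sum_{j\le L}\Pr(S_j)\ge1-e^{-h}-2Le^{-ch^2}\ge1-2\varepsilon.\tag{15}$$

**Step 5: Cost after success.** Suppose for now that the adversary follows $\sigma$ forever after acceptance. Condition again on a history in $E_j$ and on the jump.

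Remove the offset $A_ep_{t_1}+\varsigma hf$ from (14), and let the resulting process run under the laws $\gamma_i(\omega,\tilde r_{0:i})$. This is the perturbed model of Step 2, and it is independent of $\varsigma$. For almost every realization of this process, acceptance has probability $1/2$. Conditioning on $S_j$ therefore leaves its law unchanged.

On $S_j$, we have $\varsigma=\operatorname{sign}(q^\top\tilde r_0)$. Hence the actual residuals, and the contribution of the offset to $z$, are causal functions of $\tilde r$. Any controller thus induces a causal map in the perturbed model, and (12) applies to the $k$ steps after acceptance.

Choose $h=\lfloor c_5\log k/\log\log k\rfloor$, with $c_5$ small enough that $L(h^2+h+1)\le\sqrt k$. Those $k$ steps then lie in $\mathcal I$. Since $\ell_t\ge0$, inequalities (12) and (15) give

$$\sum_{t\in\mathcal I}\mathbb E\ell_t\ge U_k-ck\varepsilon-c.$$

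**Step 6: Continuations and pure policies.** By (7) and $U_k\le ck$,

$$\sum_{t\in\mathcal I}\mathbb E\ell_t^\circ\ge U_k-ck\varepsilon-c\sqrt k.\tag{16}$$

The left side does not depend on the continuation. A second application of (7) gives a bound of the same form for $\sum_{\mathcal I}\mathbb E\ell_t$ under every continuation. For a suitable $c'>0$, we have $\varepsilon+k^{-1/2}\le c\varepsilon_k$. This proves the first claim.

If the controller and an earlier pure policy are fixed, the left side of (16) is an average over the private draws $(\omega,\varsigma)$ of the $L$ rounds. Some value of these draws satisfies (16). Fixing that value gives a pure extension, and (7) applies as before. ∎

### A.6 Proofs of Theorems 1 and 2

*Upper bound.* For $0\le i<k$, consider the map that is zero before time $i$ and restarts $a^k$ at times $i,i+k,i+2k,\dots$. By Lemma 2, its upper long-run average of $\mathbb E\ell_t$ is at most $U_k/k$ against every mixed residual policy. The nonlinear term in (5) is the average of these $k$ maps. Convexity and Lemma 1 give

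$$\rho\le\sup_{\gamma\ \text{mixed}}J_\infty(\pi^k,\gamma)\le U_k/k.$$

*Lower bound.* Fix a controller. In pattern (O), apply the pure version of Proposition 3 on consecutive intervals. By Lemma 1, the resulting pure policy satisfies

$$J_\infty\ge\frac{U_k-ck\varepsilon_k}{k+\lceil\sqrt k\rceil}\ge\frac{U_k}k-c\varepsilon_k.$$

The finitely many values of $k$ not covered by Proposition 3 are absorbed in $c$. In pattern (S), Proposition 2 gives in the same way

$$k\rho\le U_k\le k\rho+c.\tag{17}$$

This proves part 1 and shows that $U_k/k\to\rho$. The number $U_k$ depends on the initial distribution only through $c_0$, and one $c_0$ serves any two initial distributions. Part 3 follows.

*Saddle point.* Let $\pi^*$ use $a^1,a^2,a^3,\dots$ on consecutive blocks. The length of the current block is $o(T)$, so Lemmas 1 and 2 give $J_\infty(\pi^*,\gamma)\le\rho$ for every mixed $\gamma$.

Let $\gamma^*$ concatenate the extensions of Proposition 3, or those of Proposition 2, for $k=k_0,k_0+1,\dots$. These extensions do not depend on the controller. Lemma 1 gives $J_\infty(\pi,\gamma^*)\ge\rho$ for every $\pi$.

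It remains to prove (6) in pattern (S). We set $U_0=0$.

*Upper bound in (6).* Let $T\le k$, and let the controller use $a^k$ from time zero. Follow an arbitrary residual policy $\gamma$ until time $T$, and then apply Proposition 2 with length $k-T$. Lemma 2 and (17) yield

$$\sum_{t<T}\mathbb E\ell_t\le U_k-U_{k-T}+c\le T\rho+c.\tag{18}$$

The cost $J_T$ does not depend on the continuation. Lemma 1 therefore gives $J_T(a^k,\gamma)\le T\rho+c$ for all $k\ge T$ and all residual policies $\gamma$.

By (18), for each $t$ the sequence $(a^k_t)_{k>t}$ is bounded in $L^2$ of the residual law under $\gamma\equiv\mathbb Q$. Choose a diagonal subsequence that converges weakly to some $a_t^\infty$ for every $t$.

Fix $T$. By Mazur's lemma, convex combinations of $(a^k_t)_{t<T}$ converge to $(a^\infty_t)_{t<T}$ almost everywhere along a subsequence. For every residual policy, $J_T$ is the expectation of a nonnegative convex function of these maps. Convexity and Fatou's lemma give $J_T(a^\infty,\gamma)\le T\rho+c$. We may therefore take $\pi^*$ to be $u_t=Ko_t+a_t^\infty$.

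*Lower bound in (6).* Apply Proposition 2 with $\tau=0$ and $k=T$, so that $\sum_{t<T}\varphi_t\ge U_T-c$. For $j\le T$, Lemma 2 gives $\sum_{t=j}^{T-1}\varphi_t\le U_{T-j}$. By (17), every controller then satisfies $\sum_{t<j}\mathbb E\ell_t\ge j\rho-c$.

Assume $J_T<\infty$, and put $D_j=j\rho-J_j$. Equations (8) and (9) give

$$c_2D_{j+n}\le(c_2-1)D_j+c\qquad\text{for }j+n\le T.$$

Since $D_j\le n\rho$ for $j<n$, this recursion yields $D_T\le c$. ∎

### A.7 Proof of Corollary 1

Lemma 2 gives $\mathbb E|a_j^k(r_{t-j:t})|^2\le ck$, uniformly in $t$, $j$ and $\gamma$. The observer satisfies

$$o_{t+1}=(A+BK)o_t+Ba_t+\Lambda r_t.$$

This is a stable system whose inputs are bounded in $L^2$, so $x_t=o_t+e_t$ is bounded in $L^2$.

For the second claim, the constant policy $\gamma_t\equiv\mathbb P$ is admissible whenever $W_2(\mathbb P,\mathbb Q)\le\theta$. The upper bound in Appendix A.6 then applies. ∎
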